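\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\udag}{u^\dagger}
\newcommand{\gdag}{g^\dagger}
\newcommand{\gobs}{g^{\mathrm{obs}}}
\newcommand{\M}{\mathbb M}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\Yd}{\mathcal Y_{\mathrm d}}
\newcommand{\LL}{\mathbf L}
\newcommand{\HH}{\mathbf H}
\newcommand{\WW}{\mathbf W}
\newcommand{\norm}[2]{\Vert #1\Vert_{#2}}

\begin{document}

\title[A short proof of the rates for $\mathbf L^1$ data fitting]
{A short proof of the convergence rates for $\mathbf L^1$ data fitting
under impulsive and discretized Gaussian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
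B\"atz and Werner have shown that Tikhonov regularization with an $\LL^1$
data fidelity term converges at the rate $\sigma^{2s/(2a+2s+d)}$ for
$a$-smoothing operators and discretized white Gaussian noise. We give a
short, self-contained proof of their general rate theorem and of the error
bound for impulsive noise behind it. The argument rests on two classical
interpolation inequalities. It needs no variational source condition and no
thresholding of the noise, and the only property of the Gaussian errors that
it uses is $\E|\xi_i|\le\sigma$.
\end{abstract}

\maketitle

\section{Introduction}

Let $\Omega\subset\R^m$ and $\M\subset\R^d$ be smooth bounded domains, and
let $F:D(F)\subset\LL^2(\Omega)\to\LL^2(\M)$ be a possibly nonlinear
operator. We want to recover the solution $\udag\in D(F)$ of
\[
F(\udag)=\gdag
\]
from an approximate operator $F_h:D(F)\to\LL^1(\M_h)$ and data
$\gobs=F_h(\udag)+\xi$. Here $(\M_h,\Sigma,\nu)$ is a finite measure space,
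for instance a grid, and $\xi\in\LL^1(\M_h)$ is the noise. For $\alpha>0$,
the reconstruction is
\begin{equation}\label{eq:tik}
\hat u_\alpha\in\operatorname*{argmin}_{u\in D(F)}
\left[\norm{F_h(u)-\gobs}{\LL^1(\M_h)}
+\frac\alpha2\norm{u}{\LL^2(\Omega)}^2\right].
\end{equation}
All statements below concern any minimizer, provided one exists.

The robustness of \eqref{eq:tik} against outliers was quantified in
\cite{HW14,KWH16,HW22}. B\"atz and Werner \cite{BW25} asked how the method
performs for Gaussian errors, and answered this with the rate theorem
\cite[Thm.~4.6, Cor.~4.7]{BW25}. Their proof has two stages. First, they
derive an error bound for impulsive noise \cite[Thm.~3.5]{BW25} from an
$\LL^2$ variational source condition and the framework of \cite{HW22}. The
$\LL^2$ residual is converted to an $\LL^1$ residual by a chain of estimates
with a free parameter, which is optimized at the end. Second, they split the
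Gaussian noise at a threshold, bound moments of both parts, and balance the
threshold against the noise level.

We shorten the first stage and remove the second. The key is the estimate
\[
|\langle\udag,u-\udag\rangle|\le
C\,\norm{F(u)-\gdag}{\LL^1(\M)}^{\kappa}\,
\norm{u-\udag}{\LL^2(\Omega)}^{1-\kappa}.
\]
Since its exponents sum to one, the minimality of $\hat u_\alpha$ reduces in
one step to a quadratic inequality for the error. The Gaussian rate then
follows by treating \emph{no} observation as an outlier and taking one
expectation.

The ingredients are known. Expanding the penalty, interpolating the cross
term and absorbing it is the method of Egger and Hofmann
\cite[Lem.~3.3]{EH18} for quadratic data fidelity. Grasmair \cite{G12}
interpolated such a cross term against an $\LL^1$ norm in a specific problem.
The splitting of impulsive noise is from \cite{HW14}. Inequality
\eqref{eq:gn} below and the step
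$\norm{\cdot}{\LL^2}^2\le\norm{\cdot}{\LL^1}\norm{\cdot}{\LL^\infty}$ appear
in \cite[Rem.~2.1, Prop.~2.2]{KWH16}, and \cite{BW25} combines this step
with the additive form of \eqref{eq:gn}.

Section~2 states the assumptions and proves the key estimate. Section~3
contains the bound for impulsive noise, and Section~4 the Gaussian rates. We
conclude in Section~5.

\section{Interpolation bounds for finitely smoothing operators}

\subsection{Assumptions}

We work under the hypotheses of \cite[Thm.~3.5]{BW25} and keep their labels.
The inequalities are required for all $u\in D(F)$, where
\begin{gather*}
w:=F(u)-\gdag,\qquad w_h:=F_h(u)-F_h(\udag),\\
e:=\norm{u-\udag}{\LL^2(\Omega)},\qquad t:=\norm{w}{\LL^1(\M)}.
\end{gather*}
\begin{enumerate}
\item[(A1)] The noise is \textbf{impulsive} with parameters
$\varepsilon,\eta\ge0$: some $\M_{\mathrm c}\in\Sigma$ satisfies
$\nu(\M_{\mathrm c})\le\eta$ and
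$\norm{\xi}{\LL^1(\M_h\setminus\M_{\mathrm c})}\le\varepsilon$.
\item[(A2)] $\norm{u-\udag}{\HH^{-a}(\Omega)}\le C_F\norm{w}{\LL^2(\M)}$,
where $a>0$.
\item[(A3)] $\udag\in\HH^s_0(\Omega)$ has norm at most $\rho$, where
$0<s<a$.
\item[(A4)] $F$ maps into $\WW^{k,p}(\M)$, where $k>d/p$, and
$\norm{w}{\WW^{k,p}(\M)}\le Le$.
\item[(A5)] For some $\omega>0$, $C_\omega\ge0$ and some norm
$\norm{\cdot}{\Yd}$,
\[
t\le\norm{w_h}{\LL^1(\M_h)}+C_\omega h^\omega\norm{w}{\Yd},\qquad
\norm{w_h}{\LL^\infty(\M_h)}\le C_\omega\norm{w}{\LL^\infty(\M)}.
\]
\item[(A6)] $\norm{w}{\Yd}\le\gamma(\delta)\,e+t/\delta$ for all
$0<\delta\le\delta_0$, with some function $\gamma\ge0$.
\end{enumerate}
The space $\HH^\tau(\Omega)$, $\tau\in\R$, consists of the restrictions of
elements of $\HH^\tau(\R^m)$. The space $\HH_0^s(\Omega)$ is the closure of
$C_c^\infty(\Omega)$ in $\HH^s(\R^m)$ and carries the norm of the latter.
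Constants $C$, $C_1$ may depend on the fixed quantities above, but never on
$u$, $\xi$, $\alpha$, $\varepsilon$, $\eta$ or $h$.

We use the exponents
\[
\vartheta:=\frac kd-\frac1p,\quad
\beta:=\frac{\vartheta}{\vartheta+1},\quad
\kappa:=\frac{s(1+\beta)}{2a},\quad
\theta:=\frac{2\kappa}{1-\kappa}
=\frac{2s(2\vartheta+1)}{(2\vartheta+1)(a-s)+a}.
\]
Note that $\beta,\kappa\in(0,1)$.

\subsection{Interpolation inequalities}

The following two inequalities are classical, the first being of
Gagliardo--Nirenberg type \cite{N59}. We include the usual proofs; for the
cone argument compare \cite[Lem.~3.2]{HW14}.

\begin{lemma}
For $g\in\WW^{k,p}(\M)$, $f\in\HH_0^s(\Omega)$ and $v\in\LL^2(\Omega)$,
\begin{align}
\norm{g}{\LL^\infty(\M)}&\le
C\norm{g}{\LL^1(\M)}^{\beta}\norm{g}{\WW^{k,p}(\M)}^{1-\beta},
\label{eq:gn}\\
|\langle f,v\rangle|&\le C\norm{f}{\HH_0^s(\Omega)}
\norm{v}{\LL^2(\Omega)}^{1-s/a}\norm{v}{\HH^{-a}(\Omega)}^{s/a}.
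\label{eq:dual}
\end{align}
\end{lemma}

\begin{proof}
There is a bounded open convex cone $Q$ with vertex $0$ such that every
$x\in\M$ admits an orthogonal matrix $O_x$ with $x+O_xQ\subset\M$. Sobolev's
embedding on $Q$, written with a standard equivalent norm, reads
$\sup_Q|\phi|\le C(\norm{\phi}{\LL^1(Q)}+|\phi|_{\WW^{k,p}(Q)})$, where the
last term is the top order seminorm. For $\phi(y)=g(x+r^{1/d}O_xy)$ it gives
\[
|g(x)|\le C\left(r^{-1}\norm{g}{\LL^1(\M)}
+r^{\vartheta}\norm{g}{\WW^{k,p}(\M)}\right),\qquad 0<r\le1 .
\]
Let $c$ be the norm of the embedding $\WW^{k,p}(\M)\subset\LL^1(\M)$. For
$g\ne0$, the choice
$r^{\vartheta+1}=\norm{g}{\LL^1}/(c\norm{g}{\WW^{k,p}})\le1$ yields
\eqref{eq:gn}.

There is an extension operator $E$ which is bounded from $\HH^\tau(\Omega)$
to $\HH^\tau(\R^m)$ for every $\tau\in\R$ \cite{R99}. Extend $f$ by zero.
Plancherel's theorem and H\"older's inequality give, with all norms taken on
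$\R^m$,
\[
|\langle f,v\rangle|=|\langle f,Ev\rangle|
\le\norm{f}{\HH^s}\norm{Ev}{\HH^{-s}}
\le\norm{f}{\HH^s}\norm{Ev}{\LL^2}^{1-s/a}\norm{Ev}{\HH^{-a}}^{s/a}.
\]
This implies \eqref{eq:dual}.
\end{proof}

\begin{lemma}\label{lem:key}
Under (A2)--(A4), every $u\in D(F)$ satisfies
\[
\norm{w}{\LL^\infty(\M)}\le Ct^\beta e^{1-\beta}
\qquad\text{and}\qquad
|\langle\udag,u-\udag\rangle|\le Ct^\kappa e^{1-\kappa}.
\]
\end{lemma}

\begin{proof}
The first bound is \eqref{eq:gn} combined with (A4). It implies
$\norm{w}{\LL^2}^2\le t\norm{w}{\LL^\infty}\le Ct^{1+\beta}e^{1-\beta}$.
Hence \eqref{eq:dual}, (A3) and (A2) give
\[
|\langle\udag,u-\udag\rangle|
\le Ce^{1-\frac sa}\norm{w}{\LL^2(\M)}^{\frac sa}
\le Ce^{1-\frac sa}\left(t^{1+\beta}e^{1-\beta}\right)^{\frac s{2a}}
=Ct^\kappa e^{1-\kappa}.\qedhere
\]
\end{proof}

\section{Error bounds under impulsive noise}

Fix any constant $b>C_\omega$. For $bh^\omega\le\delta_0$, define the
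\textbf{discretization error}
\[
\Delta_h:=h^\omega\gamma(bh^\omega).
\]

\begin{theorem}[{cf.\ \cite[Thm.~3.5]{BW25}}]\label{thm:det}
Assume (A1)--(A6) and $bh^\omega\le\delta_0$. Then, for all $\alpha>0$ and
$\varepsilon,\eta\ge0$,
\begin{equation}\label{eq:det}
\norm{\hat u_\alpha-\udag}{\LL^2(\Omega)}^2\le
C\left[\frac\varepsilon\alpha+\frac{\eta^{2\vartheta+2}}{\alpha^2}
+\frac{\Delta_h^2}{\alpha^2}+\alpha^\theta\right].
\end{equation}
\end{theorem}

\begin{proof}
Take $u=\hat u_\alpha$ in the definitions of $w$, $w_h$, $e$ and $t$.
Comparing $u$ with $\udag$ in \eqref{eq:tik} and expanding the square, we get
\[
\int_{\M_h}\big(|w_h-\xi|-|\xi|\big)\,\mathrm d\nu+\frac\alpha2e^2
\le\alpha|\langle\udag,u-\udag\rangle|.
\]
By the triangle inequality, the integrand is at least
$|w_h|-2\min\{|\xi|,|w_h|\}$. Bounding the minimum by $|w_h|$ on
$\M_{\mathrm c}$ and by $|\xi|$ elsewhere gives
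\[
\norm{w_h}{\LL^1(\M_h)}+\frac\alpha2e^2\le
2\varepsilon+2\eta\norm{w_h}{\LL^\infty(\M_h)}
+\alpha|\langle\udag,u-\udag\rangle|.
\]
On the left we use
$(1-C_\omega/b)\,t\le\norm{w_h}{\LL^1(\M_h)}+C_\omega\Delta_he$, which
follows from (A5) and (A6) with $\delta=bh^\omega$. On the right we use (A5)
and Lemma~\ref{lem:key}. The result is
\begin{equation}\label{eq:scalar}
t+\alpha e^2\le C_1\left(\varepsilon+\Delta_he
+\eta\,t^\beta e^{1-\beta}+\alpha\,t^\kappa e^{1-\kappa}\right).
\end{equation}
A weighted geometric mean of two numbers is at most their sum. So, for
$c\ge0$ and $0<\mu<1$,
\[
c\,t^\mu e^{1-\mu}
=\tfrac12\,t^\mu\big((2c)^{\frac1{1-\mu}}e\big)^{1-\mu}
\le\tfrac12t+\tfrac12(2c)^{\frac1{1-\mu}}e .
\]
Apply this with $(c,\mu)=(C_1\eta,\beta)$ and $(c,\mu)=(C_1\alpha,\kappa)$.
Then $t$ cancels from \eqref{eq:scalar}. Since
$\frac1{1-\beta}=\vartheta+1$ and $\frac1{1-\kappa}=1+\frac\theta2$, we are
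left with
\[
\alpha e^2\le C(\varepsilon+Be),\qquad
B:=\eta^{\vartheta+1}+\Delta_h+\alpha^{1+\theta/2}.
\]
Thus $e^2\le2C\varepsilon/\alpha$ or $e\le2CB/\alpha$, and \eqref{eq:det}
holds in either case.
\end{proof}

The next remark compares the statement with the one in \cite{BW25}. It is not
used in any proof.

\begin{remark}
(a) No smallness of $\alpha$, $\varepsilon$ or $\eta$ is needed. The
statement of \cite[Thm.~3.5]{BW25} has $\eta^{2\vartheta}$, which is weaker
for $\eta\le1$. The proof given there also produces $\eta^{2\vartheta+2}$.

(b) The bound in \cite{BW25} is written with $b=3$. Theorem~\ref{thm:det}
gives this form if $C_\omega<3$, which can always be arranged in the first
inequality of (A5) by rescaling $h$. It also gives it for every $C_\omega$ if
$\gamma$ is a power. In general, however, $b$ must depend on $C_\omega$. To
see this, let $\Omega=\M=\M_h=(0,1)$, $\phi_j=\sqrt2\sin(j\pi\,\cdot)$, and
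define a linear $F$, a solution and a norm by
\[
F\phi_j=\frac{\phi_j}{j},\qquad \udag=\sum_j\frac{\phi_j}{j^2},\qquad
\norm{w}{\Yd}=\frac12\sup_j\,(1+\log j)|\langle w,\phi_j\rangle| .
\]
Then (A2)--(A4) hold with $a=k=1$, $p=2$, $s=\frac12$, so that $\theta=1$.
Since $1+\log j\le1/\delta+j\exp(-1/\delta)$, (A6) holds with
$\gamma(\delta)=\exp(-1/\delta)$. Let $F_h$ be $F$ with the single mode
$J=\lceil\exp(1/(50h))\rceil$ deleted. Then (A5) holds with $\omega=1$ and
$C_\omega=100$. Every minimizer is orthogonal to $\phi_J$, so its squared
error is at least $J^{-4}$. For $\xi=0$ and $\alpha=\exp(-1/(6h))$, the
bound with $b=3$ would be $\mathcal O(\alpha)=o(J^{-4})$ as $h\searrow0$.

(c) Our $\HH_0^s(\Omega)$ equals the closure of $C_c^\infty(\Omega)$ in
$\HH^s(\Omega)$ unless $s-\frac12$ is an integer \cite[Thm.~3.33]{M00}. With
the latter definition, \eqref{eq:det} would fail for $s=\frac12$. Indeed,
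take $(F_hu)(x)=(Fu)(x)=\int_x^1u$ on $(0,1)$, $\Yd=\LL^1$, $\gamma=0$ and
$\xi=0$, so that again $\theta=1$. The optimality condition
$\alpha\hat u_\alpha=F^*q$ with $|q|\le1$ forces $|\hat u_\alpha|\le1$ on
$(0,\alpha)$. For $\udag(x)=(\log(2/x))^{1/4}$, which lies in that closure,
the squared error is therefore not $\mathcal O(\alpha)$.
\end{remark}

\section{Application to discretized noise and the Gaussian rate}

\subsection{Sampling model}

Given points $x_1,\dots,x_n\in\M$, we observe
\begin{equation}\label{eq:data}
\gobs_i=\gdag(x_i)+\xi_i,\qquad i=1,\dots,n,
\end{equation}
with random errors $\xi_i$. Thus $\M_h=\{x_1,\dots,x_n\}$, each point has
mass $|\M|/n$, and $F_h(u)$ is the restriction of $F(u)$ to $\M_h$. This is
well defined by (A4). Expectations refer to any measurable choice of
minimizers.

\subsection{Rates of convergence}

\begin{theorem}[{cf.\ \cite[Thm.~4.6]{BW25}}]\label{thm:gauss}
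Assume (A2)--(A6) and $bh^\omega\le\delta_0$. Let the errors in
\eqref{eq:data} satisfy $\E|\xi_i|\le\sigma$ for all $i$, as is the case for
$\xi_i\sim\mathcal N(0,\sigma^2)$. Then, for all $\alpha>0$,
\begin{equation}\label{eq:mean}
\E\left[\norm{\hat u_\alpha-\udag}{\LL^2(\Omega)}^2\right]\le
C\left[\frac\sigma\alpha+\frac{\Delta_h^2}{\alpha^2}+\alpha^\theta\right]
\end{equation}
with $C$ independent of $\sigma$ and $n$. Suppose moreover that the
discretization error is negligible, in the sense that
$\Delta_h^2=\mathcal O\big(\sigma^{\frac{\theta+2}{\theta+1}}\big)$. Then
$\alpha=\sigma^{\frac1{\theta+1}}$ yields
\[
\E\left[\norm{\hat u_\alpha-\udag}{\LL^2(\Omega)}^2\right]
=\mathcal O\left(\sigma^{\frac\theta{\theta+1}}\right)
\qquad\text{as}\qquad\sigma\searrow0 .
\]
\end{theorem}

\begin{proof}
Every realization of $\xi$ satisfies (A1) with $\M_{\mathrm c}=\emptyset$,
$\eta=0$ and $\varepsilon=\frac{|\M|}n\sum_i|\xi_i|$. Since
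$\E[\varepsilon]\le|\M|\sigma$, taking the expectation in \eqref{eq:det}
gives \eqref{eq:mean}. For the stated $\alpha$, each of the three terms is
$\mathcal O(\sigma^{\theta/(\theta+1)})$.
\end{proof}

The word ``negligible'' is not quantified in \cite{BW25}. The condition above
says exactly that the middle term of \eqref{eq:mean} is of no larger order
than the other two when these are balanced.

\begin{corollary}[{cf.\ \cite[Cor.~4.7]{BW25}}]\label{cor:rate}
In Theorem~\ref{thm:gauss}, let the discretization error be negligible, let
$a\in\N$ with $a>d/2$, and replace (A4) by Lipschitz continuity of
$F:D(F)\subset\LL^2(\Omega)\to\HH^a(\M)$. Then
$\alpha=\sigma^{\frac{2a-2s+d}{2a+2s+d}}$ yields
\[
\left(\E\left[\norm{\hat u_\alpha-\udag}{\LL^2(\Omega)}^2\right]\right)^{1/2}
=\mathcal O\left(\sigma^{\frac{2s}{2a+2s+d}}\right).
\]
\end{corollary}

\begin{proof}
Assumption (A4) holds with $k=a$ and $p=2$. Hence $2\vartheta+1=\frac{2a}d$,
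$\theta=\frac{4s}{2a-2s+d}$ and $\frac{\theta}{\theta+1}=\frac{4s}{2a+2s+d}$.
\end{proof}

\begin{remark}
(a) Nothing is lost by omitting the threshold. For a threshold $\lambda$, the
bound of \cite[Cor.~4.4]{BW25} has
$\frac\sigma\alpha\sqrt{1-2z}+\frac z{\alpha^2}$ in place of
$\frac\sigma\alpha$, where $z=\mathbb P[\xi_1>\lambda]$. Distinguishing
$z\le\frac14$ and $z>\frac14$ shows that this is at least
$\frac{\sigma}{4\alpha}$ whenever $\sigma\alpha\le1$. So \eqref{eq:mean}
implies that bound for every $\lambda$.

(b) The exponent in Corollary~\ref{cor:rate} is the minimax exponent for
continuous white noise of level $\sigma$, see \cite{WSH20}. This is the sense
in which \cite{BW25} calls the rate optimal. We make no minimax claim for
the model \eqref{eq:data} itself, where independent errors can also be
averaged over the $n$ samples.
\end{remark}

\section{Conclusion}

The error bound and the Gaussian rates of \cite{BW25} both follow from the
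scalar inequality \eqref{eq:scalar}. The proof shows that the term $d$ in the
exponent $2s/(2a+2s+d)$ comes from passing between the $\LL^1$ and $\LL^2$
residuals, and not from the distribution of the noise. Accordingly, the same
rate holds for errors that are dependent, biased or of infinite variance, as
long as $\E|\xi_i|\le\sigma$. The parameter $\alpha$ is an explicit power of
$\sigma$. It still depends on $s$, and a posteriori choices are not treated
here.

\end{document}
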